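# Optimal Approximation of Sorted Sums by Deep Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Sets is a universal approximator on sets of $M$ real numbers only if its latent dimension $N$ is at least $M$. We study how large the error must be when $N$ is much smaller. Our targets are the weighted sums of the sorted inputs, a family which contains the median, trimmed means, and the function used by Wagstaff et al. to show that $M$ dimensions are necessary. We bound the optimal worst-case error above and below by an explicit expression in the weights. For every weight vector which ignores a fixed fraction of the inputs at each extreme, the bounds agree within a factor $O(\log N)$, for all $N$ up to a constant multiple of $M$. For standard examples they agree up to constants: the error is of order $N^{-1}$ for the median, and of order $N^{-3/2}$ for trimmed means, conditional value at risk and Gini's mean difference. No fixed non-constant weight profile admits a rate faster than $N^{-3/2}$. The lower bounds hold for all continuous encoders, and one piecewise-linear encoder attains all of these rates.

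## 1 Introduction

A model which takes a set as input should give the same answer however the elements are listed. Deep Sets (Zaheer et al., 2017) achieves this by computing $\rho\big(\sum_i\phi(x_i)\big)$. The encoder $\phi$ takes values in a *latent space* $\mathbb R^N$, and the decoder $\rho$ sees only the sum.

Wagstaff et al. (2022) show that universal approximation on sets of $M$ real numbers requires $N\ge M$. Their analysis contrasts two targets. The maximum can be approximated arbitrarily well with $N=1$. The alternating sum $f_*$ of the sorted inputs cannot be approximated better than by a constant, even with $N=M-1$.

Both targets have the form $\mathbf w^\top\mathtt{sort}(\mathbf x)$, up to an additive constant. We call such functions *sorted sums*. Many common summaries of a set are sorted sums, and they are often needed for sets far larger than the latent space. The relevant question is then how quickly the error falls as $N$ grows.

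We answer this question for general weights $\mathbf w$, up to logarithmic factors and the contribution of the most extreme inputs. In the following cases we determine the error up to constants, throughout a range $1\le N\le cM$.

| Target | Optimal worst-case error |
|---|---|
| Median | $N^{-1}$ |
| Weight profile $\lvert u-\frac12\rvert^{\alpha-1}$, for $0<\alpha<1$ | $N^{-1-\alpha/2}$ |
| Trimmed mean, conditional value at risk, Gini's mean difference | $N^{-3/2}$ |
| Alternating sum of $q$ block averages ($f_*$ is the case $q=M$) | $\min\{1,(q/N)^{3/2}\}$ |

The paper is organised as follows:

- Section 2 reviews the models and the earlier work on which we build;
- Section 3 states the main theorem and proves the upper bound;
- Section 4 proves the lower bound, which is our main technical contribution;
- Section 5 derives the rates above and identifies some open questions.

## 2 Models for Pooling Sets

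### 2.1 Sum Pooling

Wagstaff et al. (2019) prove that $M$ latent dimensions are necessary and sufficient for universal *representation*. They also train Deep Sets to predict the median, and observe that the error falls with $N$. Wagstaff et al. (2022) extend the necessary condition to *approximation*, using the Borsuk–Ulam theorem.

For elements of $\mathbb R^d$, dimension $2Md+1$ is sufficient (Amir et al., 2023; Dym and Gortler, 2025) and $d(M-1)$ is necessary (Syed et al., 2026). The last of these works also gives lower bounds for Janossy pooling (Murphy et al., 2019). These lower bounds for approximation use targets constructed for the purpose. Zweig and Bruna (2022) separate Deep Sets from pairwise pooling, assuming analytic activations, and Siegel et al. (2026) give rates for Hölder classes in terms of network size. We know of no published result which determines the error as a function of $N$ for the targets in our table, apart from the case $N<q$ of the last row, which follows from Wagstaff et al. (2022).

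### 2.2 Sort Pooling

A model can instead sort its inputs and apply a linear map, as FSPool does for each feature (Zhang et al., 2020). In statistics the resulting functions are called L-statistics. Our results measure the cost of simulating one such feature by sum pooling.

### 2.3 Widths and Fair Division

Our encoder comes from the theory of widths (Maiorov, 1975; Kashin, 1977; Garnaev and Gluskin, 1984), and similar measurements are used in compressed sensing (Donoho, 2006). The exponent $3/2$ also has a precedent there. It governs the Kolmogorov widths of the Sobolev class $W^2_1$ in the uniform norm (Gluskin, 1974; Kashin, 1977), and the upper bound in the third row of the table can be deduced from those widths.

Lower bounds on widths do not transfer directly to Deep Sets. They produce real vectors in the kernel of a linear map, whereas elements of a set have integer multiplicities, and a continuous encoder can magnify any rounding error. We therefore need two inputs whose encodings agree exactly. To find them we combine the Borsuk–Ulam theorem with repeated halving, an idea used for fair division by Stromquist and Woodall (1985). We then add common elements to both inputs, a device which also appears in Syed et al. (2026).

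## 3 Approximating Sorted Sums with Deep Sets

### 3.1 Preliminaries

#### 3.1.1 Definitions and Notation

**Notation 1.** An input is a point $\mathbf x\in[-1,1]^M$, with sorted entries $x_{(1)}\ge\dots\ge x_{(M)}$. The index $i$ is the *rank* of $x_{(i)}$. Given $\phi$, we write $\Phi(\mathbf x)=\sum_i\phi(x_i)$. The letters $c,C$ denote positive constants, which may change between occurrences and are absolute unless they carry a subscript naming a parameter. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.** For $\mathbf w\in\mathbb R^M$, let $f_{\mathbf w}(\mathbf x)=\sum_iw_ix_{(i)}$ and

$$E_N(\mathbf w)=\inf_{\phi,\rho}\ \max_{\mathbf x\in[-1,1]^M}\big|f_{\mathbf w}(\mathbf x)-\rho(\Phi(\mathbf x))\big|,$$

where $\phi:[-1,1]\to\mathbb R^N$ and $\rho:\mathbb R^N\to\mathbb R$ range over continuous functions.

Inputs may have repeated entries. By continuity, restricting to distinct entries would not change the worst-case error.

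If $\mathbf w$ is constant, the error is zero. The next two definitions measure how far $\mathbf w$ is from constant.

**Definition 3.** A *window* is a set $A$ of consecutive ranks, and its *weight* is $w(A)=\sum_{i\in A}w_i$. The *imbalance* of a window $R$ at a real scale $h>0$ is

$$\omega(R,h)=\max\big\{|w(A)-w(B)|:\ A,B\subseteq R\text{ windows},\ |A|=|B|\le\lceil h\rceil\big\}.$$

**Definition 4.** Let $t\ge0$ be an integer. A family $(R_i,h_i)_{i=1}^k$ is *$(N,t)$-admissible* if the $R_i$ are disjoint windows in $\{t+1,\dots,M-t\}$, and

$$k\le N,\qquad \sum_{i=1}^kh_i^2\le \frac{M^2}{N}.$$

Let $\Omega_{N,t}(\mathbf w)$ be the largest value of $\sum_i\omega(R_i,h_i)$ over such families, and let $\Omega_N=\Omega_{N,0}$.

Cutting two windows into $r$ corresponding pieces shows that

$$\omega(R,rh)\le r\,\omega(R,h)\qquad(r=1,2,\dots).\tag{1}$$

The function $\Omega_N$ is a seminorm. For $N\le M$ it satisfies

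$$\Omega_N(\mathbf w)\le\sum_i|w_i|,\qquad \Omega_N(\mathbf w)\le\frac{2M}{\sqrt N}\sum_i|w_{i+1}-w_i|.\tag{2}$$

Indeed, $\omega(R,h)$ is at most $\sum_{i\in R}|w_i|$. It is also at most $\lceil h\rceil\le2M/\sqrt N$ times the variation of $\mathbf w$ on $R$.

#### 3.1.2 Our Contribution

Our main result is that the error is governed by $\Omega/N$.

**Theorem 5.** *Let $\mathbf w\in\mathbb R^M$ and $1\le N\le M$.*

*(a) With $t_-=\lfloor N/4\rfloor$ and $t_+=\lceil100N\log(eM)\rceil$,*

$$\frac{c}{\log^{5/2}(eM)}\cdot\frac{\Omega_{N,t_+}(\mathbf w)}{N}\ \le\ E_N(\mathbf w)\ \le\ C\,\frac{\Omega_{N,t_-}(\mathbf w)}{N}.$$

*(b) Suppose $\mathbf w$ vanishes on the first and last $2t$ ranks, where $1\le t<M/2$. Put $\Lambda=\log(eM/t)$. If $t\ge100N\Lambda$, then*

$$\frac{c}{\Lambda^{3/2}\log(eN)}\cdot\frac{\Omega_N(\mathbf w)}{N}\ \le\ E_N(\mathbf w)\ \le\ C\,\frac{\Omega_N(\mathbf w)}{N}.$$

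When $t$ is a fixed fraction of $M$, the number $\Lambda$ is a constant. Part (b) then determines the error within a factor $O(\log N)$, with no regularity assumption on the weights. We deduce Theorem 5 from Theorems 10 and 13 in Section 4.3.

#### 3.1.3 Background Theorems

We use three classical results.

**Theorem 6 (Borsuk, 1933).** *If $D>d$, every continuous odd map from the unit sphere of $\mathbb R^D$ to $\mathbb R^d$ has a zero.*

**Theorem 7 (Hobby and Rice, 1965).** *Let $\psi:[0,1]\to\mathbb R^N$ be continuous. We can cut $[0,1]$ at $N$ or fewer points and divide the pieces into two classes, so that the increments of $\psi$ over each class sum to $\frac12(\psi(1)-\psi(0))$.*

This version for continuous curves is also the central step in Wagstaff et al. (2022). To obtain it, take a unit vector $\mathbf u\in\mathbb R^{N+1}$ and cut $[0,1]$ into consecutive pieces of lengths $u_i^2$. Add the increments of $\psi$ with the signs of the $u_i$, and apply Theorem 6.

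**Theorem 8 (Kashin, 1977; Garnaev and Gluskin, 1984).** *For integers $1\le r\le m$, there is a subspace of $\mathbb R^m$ of codimension at most $r$ on which*

$$\|\mathbf a\|^2\le C\,\frac{\log(em/r)}{r}\,\|\mathbf a\|_1^2.$$

Call $(\mathbf x,\mathbf y)$ a *collision* if $\Phi(\mathbf x)=\Phi(\mathbf y)$. The following standard observation, proved in Appendix A.1, lets us ignore the decoder.

**Lemma 9.** *For continuous $f$ and $\phi$, the infimum of $\max|f-\rho\circ\Phi|$ over continuous $\rho$ is half the largest value of $|f(\mathbf x)-f(\mathbf y)|$ over collisions.*

### 3.2 One Encoder for All Weights

**Theorem 10.** *For all $\mathbf w\in\mathbb R^M$, $N\ge1$ and integers $0\le t<M/2$,*

$$E_{N+2t}(\mathbf w)\le C\,\frac{\Omega_{N,t}(\mathbf w)}{N}.$$

*For $t=0$ the bound holds with a piecewise-linear encoder which depends only on $N$.*

We describe an input by its *counting function* $n_{\mathbf x}(s)=\#\{i:x_i>s\}$. If $\phi(x)=\int_{-1}^xg$, then $\Phi(\mathbf x)=\int_{-1}^1n_{\mathbf x}\,g$. Writing $W(j)=w_1+\dots+w_j$, we also have

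$$f_{\mathbf w}(\mathbf x)=\int_{-1}^1W(n_{\mathbf x}(s))\,ds-W(M).\tag{3}$$

So the encoder takes linear measurements of $n_{\mathbf x}$, and the decoder must estimate a nonlinear integral of it.

We need two lemmas. The first is a known consequence of Theorem 8, which we prove in Appendix A.2. The second is a discrete form of an inequality of Whitney (1957).

**Lemma 11.** *There is an absolute constant $C_0$ with the following property. For each $N$ there are step functions $g_1,\dots,g_N$ on $[-1,1]$ and an integer $n\in[N/16,N]$ such that every step function $F$ orthogonal to all the $g_r$ satisfies:*

1. *$F$ has integral zero on each of the $n$ equal subintervals of $[-1,1]$;*
2. *$\|F\|_{L^2}\le C_0\operatorname{Var}(F)/N$, where $\operatorname{Var}$ denotes total variation.*

**Lemma 12.** *For each non-empty window $R$ and each $h>0$ there is a real number $\sigma$ such that every window $A\subseteq R$ satisfies*

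$$\big|w(A)-\sigma|A|\big|\le2\Big(1+\frac{|A|}{h}\Big)\,\omega(R,h).$$

**Proof.** Write $\omega=\omega(R,h)$ and $H=\min(\lceil h\rceil,|R|)$. Let $\sigma$ be the mean of the first $H$ weights in $R$. Subtracting $\sigma$ from all weights does not change $\omega$, so we assume $\sigma=0$.

For $0\le j\le H$, let $S(j)$ be the sum of the first $j$ weights in $R$. Then $S(0)=S(H)=0$. Choose $j$ to maximise $|S(j)|$, and put $d=\min(j,H-j)$. Comparing the two windows of length $d$ which meet at position $j$ gives

$$|2S(j)-S(j-d)-S(j+d)|\le\omega.$$

One of $S(j\pm d)$ is zero, and the other has modulus at most $|S(j)|$. Hence $|S(j)|\le\omega$.

A window of length at most $H$ has weight within $\omega$ of a value of $S$, so its weight has modulus at most $2\omega$. Finally, $A$ splits into at most $1+|A|/h$ such windows. ∎

**Proof of Theorem 10.** First let $t=0$, and set $\phi_r(x)=\int_{-1}^xg_r$. Given a collision $(\mathbf x,\mathbf y)$, Lemma 11 applies to $F=n_{\mathbf x}-n_{\mathbf y}$, which has variation at most $2M$.

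Let $Q_1,\dots,Q_n$ be the open subintervals from that lemma, from left to right. Let $\mu_p$ be the mean of $|F|$ on $Q_p$, and put $h_p=\mu_p/(2C_0)$. By Cauchy–Schwarz,

$$\sum_ph_p^2\le\frac1{4C_0^2}\cdot\frac n2\,\|F\|_{L^2}^2\le\frac{M^2}{N}.$$

Subintervals with $\mu_p=0$ contribute nothing to $f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf y)$, and we omit them from the sums below. Let $a_p$ and $b_p$ be the least and greatest values taken by either counting function on $Q_p$, and set $R_p=\{a_p+1,\dots,b_p\}$.

For $s\in Q_p$, the difference $W(n_{\mathbf x}(s))-W(n_{\mathbf y}(s))$ is the sign of $F(s)$ times the weight of a window of length $|F(s)|$ in $R_p$. We apply Lemma 12 to $(R_p,h_p)$. The term $\sigma F$ has integral zero on $Q_p$, so

$$\Big|\int_{Q_p}\big(W(n_{\mathbf x})-W(n_{\mathbf y})\big)\Big|\le\frac4n(1+2C_0)\,\omega(R_p,h_p).\tag{4}$$

Both counting functions are non-increasing, and they have the same mean on $Q_{p+1}$. This mean is at most $a_p$, and at least $b_{p'}$ for every $p'\ge p+2$. Thus $R_p$ and $R_{p'}$ are disjoint, so the even indices and the odd indices each give an $(N,0)$-admissible family. Summing (4) and using (3),

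$$|f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf y)|\le128(1+2C_0)\,\frac{\Omega_N(\mathbf w)}N.\tag{5}$$

Lemma 9 completes this case.

For $t>0$, append to $\phi$ the $2t$ features $e^{\pm r\lambda x}$, for $r=1,\dots,t$. By Newton's identities, the pooled features determine the elementary symmetric polynomials $e_1,\dots,e_t$ of the numbers $e^{\lambda x_i}$. These satisfy

$$0\le\frac{\log e_j}{\lambda}-\sum_{i\le j}x_{(i)}\le\frac1\lambda\log\binom Mj.\tag{6}$$

The features with negative exponents control the smallest entries in the same way.

For each $\lambda$, take a collision which maximises the difference of $f_{\mathbf w}$, and pass to a convergent subsequence as $\lambda\to\infty$. The limit is a collision for $\phi$ whose two inputs agree in their first and last $t$ ranks. Deleting these entries leaves a collision of size $M-2t$, to which we apply (5) with the weights $\mathbf w'=(w_{t+1},\dots,w_{M-t})$. Since $\Omega_N(\mathbf w')\le\Omega_{N,t}(\mathbf w)$, Lemma 9 gives the result. ∎

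## 4 The Limits of Approximation with Deep Sets

### 4.1 A Lower Bound for Every Encoder

An encoder which is tailored to $\mathbf w$, and which may be nowhere differentiable, could conceivably do much better than the one above. The following theorem limits this gain.

**Theorem 13.** *Let $1\le t<M/2$ and $\Lambda=\log(eM/t)$, and suppose $t\ge100N\Lambda$. If an $(N,t)$-admissible family $(R_i,h_i)_{i=1}^k$ has $\omega(R_i,h_i)\ge a$ for every $i$, then*

$$E_N(\mathbf w)\ge\frac{c\,ka}{N\Lambda^{3/2}}.$$

The idea is to divide $[-1,1]$ into roughly $N$ cells, and to move $h_i$ elements across the $i$-th of $k$ consecutive cells. The resulting change in $\Phi$ can be cancelled by moving about $\sqrt N\,\|\mathbf h\|$ elements elsewhere. Only $M$ elements are available, which explains the constraint on $\sum h_i^2$ in Definition 4. Adding common elements then lets us choose the ranks at which each move takes place.

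### 4.2 Proving the Lower Bound

We begin with a lemma which performs the cancellation with real coefficients. It uses very little of one side of the interval, which matters when few ranks are available there. The determinant argument is familiar from online leverage scores (Cohen et al., 2016).

**Lemma 14.** *Let $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^N$ and $0<\eta\le\frac12$. Divide the indices into $m$ consecutive groups of size $k$. There are subspaces $Z_1,\dots,Z_m\subseteq\mathbb R^k$, with total codimension at most $3N\log(e/\eta)$, such that every $\mathbf c\in Z_b$ is the restriction to group $b$ of some $\tilde{\mathbf c}\in\mathbb R^K$ satisfying*

$$\sum_p\tilde c_p\mathbf v_p=0,\qquad\|\tilde{\mathbf c}\|\le2\|\mathbf c\|,\qquad\|\tilde{\mathbf c}_{<b}\|\le2\eta\|\mathbf c\|.$$

*Here $\tilde{\mathbf c}_{<b}$ is the restriction to the groups before $b$.*

**Proof.** Let the columns of $U\in\mathbb R^{K\times d}$ be an orthonormal basis of the space of linear relations among the $\mathbf v_p$, so that $d\ge K-N$. Let $U_b$ consist of the rows in group $b$, and define

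$$G_b=\eta^2I+\sum_{b'<b}U_{b'}^\top U_{b'},\qquad S_b=U_bG_b^{-1}U_b^\top.$$

Every eigenvalue $\sigma$ of $S_b$ lies in $[0,\eta^{-2}]$. We have $\det G_{b+1}=\det G_b\,\det(I+S_b)$, while $G_1=\eta^2I$ and $G_{m+1}=(1+\eta^2)I$. Summing over all $K$ eigenvalues of $S_1,\dots,S_m$ therefore gives

$$\sum_\sigma\log\frac{1+\eta^{-2}}{1+\sigma}=(K-d)\log(1+\eta^{-2})\le2N\log(e/\eta).$$

Each term is non-negative, and a term with $\sigma<\eta^{-2}/4$ is at least $\log\frac52>\frac23$. So there are at most $3N\log(e/\eta)$ such eigenvalues. Let $Z_b$ be spanned by the eigenvectors of $S_b$ with $\sigma\ge\eta^{-2}/4$.

Given $\mathbf c\in Z_b$, choose $\mathbf u\in Z_b$ with $S_b\mathbf u=\mathbf c$. Put $\boldsymbol\xi=G_b^{-1}U_b^\top\mathbf u$ and $\tilde{\mathbf c}=U\boldsymbol\xi$. Then $\tilde{\mathbf c}$ is a linear relation extending $\mathbf c$, and

$$\eta^2\|\tilde{\mathbf c}\|^2+\|\tilde{\mathbf c}_{<b}\|^2=\boldsymbol\xi^\top G_b\boldsymbol\xi=\mathbf u^\top S_b\mathbf u\le4\eta^2\|\mathbf c\|^2.\qquad∎$$

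The second lemma turns real coefficients into movements of whole elements. Fix a continuous $\phi:[-1,1]\to\mathbb R^N$ and a non-empty finite family $\mathcal P$ of closed subintervals. A *chord in $\mathcal P$* is a vector $\phi(x)-\phi(y)$ with $x$ and $y$ in the same member of $\mathcal P$. Zero is a chord, and so is the negative of any chord.

**Lemma 15.** *If $\mathbf u_1,\dots,\mathbf u_J$ are chords in $\mathcal P$ and $|\theta_j|\le1$, then $\sum_j\theta_j\mathbf u_j$ is a sum of $J+N$ chords in $\mathcal P$.*

**Proof.** Let $X_T$ be the set of sums of $T$ chords. These sets are compact and increase with $T$.

Given $\mathbf z\in X_T$, join translates of the $T$ corresponding arcs of $\phi$ end to end, and apply Theorem 7 to the resulting curve. The arcs are cut into at most $T+N$ pieces, in two classes which each sum to $\mathbf z/2$. Taking the smaller class shows that $\mathbf z/2\in X_{\lfloor(T+N)/2\rfloor}$. In particular,

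$$\tfrac12(X_J+X_{J+N})\subseteq X_{J+N}.\tag{7}$$

We may assume $\theta_j\in[0,1]$. Expanding each $\theta_j$ in binary gives $\sum_j\theta_j\mathbf u_j=\sum_{r\ge1}2^{-r}\mathbf z_r$, with $\mathbf z_r\in X_J$. Each partial sum has the form $\frac12(\mathbf z_1+\frac12(\mathbf z_2+\cdots))$, and so lies in $X_{J+N}$ by (7). By compactness, so does the limit. ∎

**Proof of Theorem 13.** We may assume $a>0$. The hypotheses imply $M>200$.

**Step 1: Preparing the windows.** Apply (1) with $r=\lceil64\sqrt\Lambda\rceil$. Each $R_i$ contains two windows $A_i,B_i$ of a common length $H_i\le\lceil h_i/r\rceil$, whose weights differ by at least $a/r$. We have

$$H_i\le\frac M{10},\qquad\|\mathbf H\|\le\frac M{64\sqrt{N\Lambda}}+\sqrt N.\tag{8}$$

Call the ranks at most $2M/3$ the *upper zone*, and the ranks at least $M/3+1$ the *lower zone*. By (8), each of our windows lies in one of these zones. If $A_i$ and $B_i$ do not lie in a common zone, then $R_i$ contains the intersection of the zones. This intersection contains a window of length $H_i$, whose weight differs from that of $A_i$ or $B_i$ by at least $a/(2r)$. We use this new pair instead.

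At least half of the pairs now lie in the same zone, and we discard the others. The substitution $\mathbf x\mapsto-\mathbf x$ shows that reversing $\mathbf w$ does not change $E_N$, so we may assume this is the upper zone.

We are left with $k'\ge k/2$ pairs, listed in increasing order of rank. They lie in disjoint windows $R_i$, use only ranks in $(t,2M/3]$, and satisfy (8) and

$$|w(A_i)-w(B_i)|\ge a':=\frac a{2r}.$$

**Step 2: Moving elements one at a time.** Fix any continuous encoder $\phi$. Choose a multiple $K=mk'$ of $k'$ in $[9N\Lambda,10N\Lambda]$. Divide $[-1,1]$ into $K$ closed *cells* $[s_p,s_p+\ell]$ of length $\ell=2/K$, numbered from right to left. Divide the cells into $m$ consecutive groups, and write $(b,i)$ for the $i$-th cell of group $b$.

Apply Lemma 14, with $\eta=t/M$, to the vectors $\mathbf v_p=\phi(s_p+\ell)-\phi(s_p)$. Let $\Pi_b$ be the orthogonal projection onto $Z_b^\perp$.

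For $u\ge0$ with fractional part $\{u\}$, define

$$\gamma_p(u)=\lfloor u\rfloor\mathbf v_p+\phi(s_p+\{u\}\ell)-\phi(s_p),$$

and extend $\gamma_p$ to an odd function on $\mathbb R$. This continuous function records the change in $\Phi$ as elements cross the cell one after another. If $|u|\le H$ for an integer $H$, then $\gamma_p(u)$ is a sum of $H$ chords in cell $p$.

The nonlinear part $\beta_p(u)=\gamma_p(u)-u\mathbf v_p$ is also continuous and odd. However large $u$ is, $\beta_p(u)$ is a combination of just two chords in cell $p$, with coefficients in $[-1,1]$.

**Step 3: Choosing a group.** Let $L\subseteq\mathbb R^{k'}$ consist of the vectors $(P(1),\dots,P(k'))$, where $P$ is a polynomial of degree less than $\lceil k'/2\rceil$. Then $\dim L\ge k'/2$, and each non-zero vector in $L$ has more than $k'/2$ non-zero coordinates. By compactness there is $\varepsilon>0$ such that each unit vector in $L$ has more than $k'/2$ coordinates of modulus at least $\varepsilon$.

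For non-zero $\mathbf z\in L$, define

$$c_i(\mathbf z)=H_i\operatorname{clip}\Big(\frac{z_i}{\varepsilon\|\mathbf z\|}\Big),$$

where $\operatorname{clip}$ truncates to $[-1,1]$, and set $\mathbf c(0)=0$. The map $\mathbf c$ is odd, bounded, and continuous away from zero. For $\mathbf z\ne0$, more than $k'/2$ indices are *saturated*, meaning that $|c_i(\mathbf z)|=H_i$.

Consider the following equations for $(\mathbf z^1,\dots,\mathbf z^m)$ on the unit sphere of $L^m$:

$$\|\mathbf z^b\|\,\Pi_b\,\mathbf c(\mathbf z^b)=0\quad(1\le b\le m),\qquad\sum_{b}\|\mathbf z^b\|\sum_i\beta_{(b,i)}\big(c_i(\mathbf z^b)\big)=0.\tag{9}$$

The left-hand sides are odd. They are continuous, since the factors $\|\mathbf z^b\|$ remove the discontinuities at $\mathbf z^b=0$. There are at most $3N\Lambda+N\le4N\Lambda$ scalar equations, while $\dim L^m\ge K/2>4N\Lambda$. Theorem 6 therefore gives a solution.

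Choose $b$ to maximise $\|\mathbf z^b\|$, and write $\mathbf c=\mathbf c(\mathbf z^b)$. Since $\mathbf z^b\neq0$, we have $\mathbf c\in Z_b$. Let $\tilde{\mathbf c}$ be its extension from Lemma 14. Combining the relation $\sum_p\tilde c_p\mathbf v_p=0$ with the last equation of (9) gives

$$\sum_i\gamma_{(b,i)}(c_i)+\sum_{p\notin\text{group }b}\tilde c_p\mathbf v_p+\sum_{b'\ne b}\frac{\|\mathbf z^{b'}\|}{\|\mathbf z^b\|}\sum_i\beta_{(b',i)}\big(c_i(\mathbf z^{b'})\big)=0.\tag{10}$$

By the choice of $b$, all the ratios in (10) are at most $1$.

**Step 4: Obtaining an exact collision.** Round each $\tilde c_p$ in (10) towards zero. The remainders, together with the third sum, form a combination of at most $3K$ chords with coefficients in $[-1,1]$. All of these chords lie in cells outside group $b$. Lemma 15 replaces them by a sum of $3K+N$ chords in those cells.

Equation (10) now states that a sum of chords is zero. Exactly $H_i$ of them belong to cell $(b,i)$. If $i$ is saturated, these $H_i$ chords all cross the whole cell in the same direction.

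We count the remaining chords. By (8) and $K\le10N\Lambda$,

$$2\sqrt K\,\|\mathbf c\|\le\frac M{10}+7N\Lambda,\qquad3K+N\le31N\Lambda.$$

Let $T_+$ and $T_-$ be the numbers of chords to the right and to the left of group $b$. Lemma 14, Cauchy–Schwarz and $100N\Lambda\le t<M/2$ give

$$T_+\le\|\tilde{\mathbf c}_{<b}\|_1+3K+N\le\frac t{10}+38N\Lambda\le t,$$

$$T_-\le\|\tilde{\mathbf c}\|_1+3K+N\le\frac M{10}+38N\Lambda\le\frac M3.$$

For each chord $\phi(x)-\phi(y)$, put $x$ in one input and $y$ in the other. The two inputs have equal encodings, and they receive equally many elements from each cell.

**Step 5: Choosing the ranks.** For each $i$, choose $C_i\in\{A_i,B_i\}$. We complete both inputs to size $M$, listing each in descending order as follows:

- the elements from cells to the right of group $b$ take the first $T_+$ ranks;
- the elements from cell $(b,i)$ take the ranks in $C_i$;
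- the elements from cells to the left of group $b$ take the last $T_-$ ranks;
- each gap between these ranges is filled, in both inputs, with copies of the cell endpoint separating the elements on either side.

This is possible for every choice of the $C_i$, because they are disjoint, increasing, and contained in $(t,2M/3]$. The added elements are the same in both inputs, so the result $(\mathbf x,\mathbf y)$ is a collision.

The added elements also have the same ranks in both inputs. Hence

$$f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf y)=D_0+\sum_iD_i(C_i),$$

where $D_0$ is independent of the choices and $D_i$ depends only on $C_i$. If $i$ is saturated, then $D_i(C_i)=\operatorname{sign}(c_i)\,\ell\,w(C_i)$. The largest and smallest values of the right-hand side therefore differ by

$$\sum_i|D_i(A_i)-D_i(B_i)|\ge\frac{k'}2\,\ell a'=\frac{k'a'}K.$$

So some collision has $|f_{\mathbf w}(\mathbf x)-f_{\mathbf w}(\mathbf y)|\ge k'a'/(2K)$. As $\phi$ was arbitrary, Lemma 9 gives

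$$E_N(\mathbf w)\ge\frac{k'a'}{4K}\ge\frac{ka}{160\,rN\Lambda}.$$

Since $r\le65\sqrt\Lambda$, the proof is complete. ∎

### 4.3 Proof of Theorem 5

Take a family attaining $\Omega_{N,t}(\mathbf w)$, with imbalances $a_1\ge\dots\ge a_k$. Since $\sum_{j\le N}1/j\le\log(eN)$, some $j$ has $ja_j\ge\Omega_{N,t}(\mathbf w)/\log(eN)$. The first $j$ members form an admissible family. Under the hypotheses of Theorem 13 we therefore have

$$E_N(\mathbf w)\ge\frac{c\,\Omega_{N,t}(\mathbf w)}{N\Lambda^{3/2}\log(eN)}.\tag{11}$$

For the lower bound in (a), take $t=t_+$ in (11). If $t_+\ge M/2$, then $\Omega_{N,t_+}=0$ and there is nothing to prove. For the upper bound, apply Theorem 10 with $t_-$ and $N'=N-2t_-\ge N/2$. Halving the scales and using (1) gives $\Omega_{N',t_-}\le2\Omega_{N,t_-}$.

The upper bound in (b) is Theorem 10 with no ranks removed. The lower bound follows from (11) and the inequality $\Omega_N(\mathbf w)\le3\Omega_{N,t}(\mathbf w)$, which holds for these weights by Appendix A.3. ∎

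## 5 Rates for Particular Functions

In the following examples the imbalances can be chosen to be comparable, so we use Theorem 13 directly and lose no factor of $\log N$. Whenever $t$ is a fixed fraction of $M$, its hypothesis holds for all $N$ up to a constant multiple of $M$.

### 5.1 Fixed Weight Profiles

An integrable *profile* $J:[0,1]\to\mathbb R$ defines weights for every set size by $w_i=\int_{(i-1)/M}^{i/M}J$. Trimmed means and conditional value at risk have profiles proportional to the indicator of an interval. Gini's mean difference $M^{-2}\sum_{i,j}|x_i-x_j|$ has profile $2-4u$.

**Corollary 16.** *If $J$ is not almost everywhere constant, then $E_N(\mathbf w)\ge c_JN^{-3/2}$ for $1\le N\le c_JM$. If $J$ has bounded variation, then $E_N(\mathbf w)\le C\operatorname{Var}(J)N^{-3/2}$ for $1\le N\le M$.*

**Proof.** By the Lebesgue differentiation theorem, $J$ has different integrals over two intervals of equal length inside some $[2\delta,1-2\delta]$. Put $t=\lceil\delta M\rceil$ and $R=\{t+1,\dots,M-t\}$. Approximating the intervals by windows shows that $\omega(R,M)\ge c_J$ for all large $M$. By (1),

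$$\omega(R,M/\sqrt N)\ge c_J/\lceil\sqrt N\rceil,$$

and we apply Theorem 13 with $k=1$.

For the upper bound, use $\sum_i|w_{i+1}-w_i|\le\operatorname{Var}(J)/M$ in (2), and apply Theorem 10. ∎

### 5.2 Alternating Sums

Let $q\ge2$ divide $M$. Split the sorted input into $q$ equal blocks, and take the alternating sum of their averages. For $q=M$ this is the function $f_*$ of Wagstaff et al. (2022), up to an additive constant. For $q=2$ it is twice the mean absolute deviation from the median.

**Corollary 17.** *For these weights and $1\le N\le cM$,*

$$c\min\{1,(q/N)^{3/2}\}\le E_N(\mathbf w)\le C\min\{1,(q/N)^{3/2}\}.$$

**Proof.** The weights are $\pm q/M$, and $0\le W\le1$. By (3), a constant has error at most $1$. In an admissible family, fewer than $q$ windows contain a change of sign, and the others have no imbalance. Summing over the former,

$$\sum_i\omega(R_i,h_i)\le\frac{2q}M\sum_i\lceil h_i\rceil\le\frac{2q}M\Big(q+\frac{\sqrt q\,M}{\sqrt N}\Big)\le\frac{4q^{3/2}}{\sqrt N}.$$

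Theorem 10 gives the upper bound.

At least $q/3$ of the changes of sign occur at positions in $[M/4,3M/4]$. Taking every other one, choose $k=\min(N,\lceil q/6\rceil)$ of them. Put

$$h=\frac M{8\sqrt{q\max(q,N)}},$$

and let $R_i$ consist of the $2\lceil h\rceil$ ranks centred on the $i$-th chosen change. These windows are disjoint because $\lceil h\rceil\le M/q$, and they form an $(N,\lfloor M/8\rfloor)$-admissible family. Each has imbalance at least $2hq/M=\frac14\sqrt{q/\max(q,N)}$. Theorem 13 gives the lower bound. ∎

### 5.3 Concentrated Weights

We write $\asymp$ for equality up to constant factors.

**Corollary 18.**

1. *For the median, $E_N\asymp N^{-1}$ for $1\le N\le cM$.*
2. *For the profile $J(u)=|u-\frac12|^{\alpha-1}$, with $0<\alpha<1$ and $M$ even, $E_N\asymp N^{-1-\alpha/2}$ for $1\le N\le cM$. The constants depend on $\alpha$.*
3. *For the mean of the largest $j\le M/2$ entries, suppose $j\ge CN\log(eM/j)$, and put $\theta=\min\{N^{-1},(M/j)N^{-3/2}\}$. Then*
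$$c\,\theta\log^{-3/2}(eM/j)\le E_N\le C\theta.$$

**Proof.** The upper bounds in parts 1 and 3 follow from (2) and Theorem 10. For part 2, split $J$ into $\min(J,N^{(1-\alpha)/2})$ and a remainder. The first part has variation at most $2N^{(1-\alpha)/2}$, and the remainder has integral at most $(2/\alpha)N^{-\alpha/2}$. Applying one bound from (2) to each gives $\Omega_N\le C_\alpha N^{-\alpha/2}$.

For the lower bounds, use Theorem 13 with $k=1$ and $R=\{t+1,\dots,M-t\}$.

1. Take $t=\lfloor M/4\rfloor$ and $h=1$. The imbalance is at least $\frac12$.
2. Take $t=\lfloor M/4\rfloor$ and $h=M/(16\sqrt N)$. The first two consecutive windows of length $\lceil h\rceil$ after rank $M/2$ differ in weight by $(2-2^\alpha)(\lceil h\rceil/M)^\alpha/\alpha$.
3. Take $t=\lfloor j/2\rfloor$ and $h=\min(t,M/\sqrt N)$. The windows of length $\lceil h\rceil$ ending at $j$ and starting at $j+1$ differ in weight by at least $h/j$. ∎

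### 5.4 Implications and Limitations

For a small tolerance $\epsilon$, the latent dimension required is of order $\min(M,\epsilon^{-1})$ for the median. It is of order $\min(M,\epsilon^{-2/3})$ for trimmed means and Gini's mean difference. The latter is computed exactly by $2$-ary Janossy pooling with one latent dimension, so this is the precise cost of replacing pairwise pooling by Deep Sets for that target.

The faster rate requires an encoder with fine structure. Suppose $M$ is even and $\phi$ is affine on an interval of length $\ell$. Placing half the elements at each end then gives the same encoding as placing them all at the midpoint, while Gini's mean difference changes by $\ell/2$. An encoder with $O(N)$ linear pieces, such as a linearly interpolated histogram, therefore has error at least of order $N^{-1}$.

Some extreme ranks must be excluded from the lower bound. By (6), the mean of the largest $j$ entries can be approximated arbitrarily well once $N\ge j$.

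Our constants are not optimised, and our lower bound does not reach $N=M-1$, where the theorem of Wagstaff et al. (2022) remains exact for $f_*$. Our results concern worst-case error, and make no claim about the size of the decoder or the ease of training.

### 5.5 Open Questions

We do not know whether an explicit expression in $\mathbf w$ gives $E_N(\mathbf w)$ up to absolute constants. Such an expression would need to describe the ranks between $t_-$ and $t_+$ in Theorem 5. It is also open how the rates change for Janossy pooling of higher arity, or for sorted projections of vector-valued elements.

## 6 Conclusion

We have related the error of Deep Sets on a sorted sum to the imbalance of its weights across disjoint windows. The upper bound comes from recovering the counting function of the input in $L^2$. The lower bound shows that every continuous encoder has exact collisions of a corresponding size, which can be placed at prescribed ranks. Together they give sharp rates for several standard set functions, and show that $N^{-3/2}$ is the best possible rate for any fixed profile other than a multiple of the mean.

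## Appendix A. Proofs and Additional Results

### A.1 Proof of Lemma 9

Let $D$ be the largest value of $|f(\mathbf x)-f(\mathbf y)|$ over collisions. A decoder gives the same output on both inputs of a collision, so its error is at least $D/2$.

Conversely, fix $\epsilon>0$. On the compact set of pairs with $|f(\mathbf x)-f(\mathbf y)|\ge D+\epsilon$, the distance $\|\Phi(\mathbf x)-\Phi(\mathbf y)\|$ is bounded away from zero. So there is $\kappa>0$ such that, for all pairs,

$$|f(\mathbf x)-f(\mathbf y)|\le D+\epsilon+\kappa\|\Phi(\mathbf x)-\Phi(\mathbf y)\|.$$

The Lipschitz function $\rho_0(\mathbf z)=\min_{\mathbf y}\big(f(\mathbf y)+\kappa\|\mathbf z-\Phi(\mathbf y)\|\big)$ then satisfies $f-D-\epsilon\le\rho_0\circ\Phi\le f$. Take $\rho=\rho_0+(D+\epsilon)/2$. ∎

### A.2 Proof of Lemma 11

Write $V=\operatorname{Var}(F)$. For $N<8$, take $n=1$ and impose only $\int F=0$, which gives $|F|\le V$.

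Otherwise choose $d\ge0$ with $8\cdot2^d\le N<16\cdot2^d$, and put $n=2^d$. Let $\mathbf a_j\in\mathbb R^{2^j}$ be the coefficients of $F$ at level $j$ of the orthonormal Haar basis of $L^2[-1,1]$. The primitive of a Haar function at this level is bounded by $2^{-j/2}$, and vanishes outside the interior of its support. Integration by parts therefore gives $\|\mathbf a_j\|_1\le2^{-j/2}V$.

We impose two kinds of conditions. First, we require that $F$ has integral zero on each of the $n$ subintervals. This removes the constant term and all levels $j<d$. Second, for $0\le s\le d$, we require that $\mathbf a_{d+s}$ lies in the subspace of Theorem 8 with $r=\lceil2^{d-s/2}\rceil$.

Each condition is orthogonality to a step function, and their number is at most

$$2^d+2\sum_{s\ge0}2^{d-s/2}<8\cdot2^d\le N.$$

We take any remaining $g_r$ to be zero. By Parseval's identity,

$$\|F\|_{L^2}^2\le C\sum_{s=0}^d\frac{1+s}{2^{d-s/2}}\,2^{-d-s}V^2+\sum_{j>2d}2^{-j}V^2\le C\,4^{-d}V^2.$$

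Since $2^d>N/16$, the lemma follows. ∎

### A.3 Weights Which Vanish at the Extremes

Suppose $\mathbf w$ vanishes on the first and last $2t$ ranks. For a window $R$, write $R^\circ=R\cap\{t+1,\dots,M-t\}$. We show that $\omega(R,h)\le3\omega(R^\circ,h)$, which implies $\Omega_N(\mathbf w)\le3\Omega_{N,t}(\mathbf w)$.

Take two windows in $R$ of equal length $H\le\lceil h\rceil$. If $H>2t$, cut each into pieces of lengths $t$, $H-2t$ and $t$. The two middle pieces lie in $R^\circ$. If $H\le2t$, cut each in the same way into two pieces of length at most $t$.

It remains to compare two pieces of a common length $H'\le t$ and different weights. One of them has non-zero weight, so it meets $\{2t+1,\dots,M-2t\}$ and lies in $R^\circ$. If the other meets the first $t$ ranks, then its weight is zero. We replace it by $\{t+1,\dots,t+H'\}$, which also has weight zero and lies in $R^\circ$. The last $t$ ranks are handled symmetrically. Each of the at most three pairs therefore contributes at most $\omega(R^\circ,h)$. ∎
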